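# BORDEAUX: Output-Polynomial Border Mining at Most Thresholds, for Itemsets, Bounded-Length Sequences, and Submodular Functions

Claude

*Autonomous unpublished manuscript*

"Good fences make good neighbors." – Robert Frost, *Mending Wall*, 1914.

***Abstract*—We introduce BORDEAUX, a deterministic algorithm that computes the exact border of a collection of frequent patterns, i.e., the maximal frequent and the minimal infrequent ones. Under the Exponential Time Hypothesis (ETH) this task has no output-polynomial algorithm, even for itemsets. We prove that the difficulty is confined to few thresholds. Fix any δ > 0. On every dataset of itemsets, or of sequences with a bounded number of itemsets per transaction, BORDEAUX runs in time polynomial in the sizes of the dataset and of the border at all but a δ fraction of the support thresholds. Its output is correct at every threshold.**

**The same holds for listing the minimal sets on which an integer-valued monotone submodular function reaches a threshold, a task that needs exponentially many oracle calls in the worst case. Under ETH, the bound on the length of the sequences cannot be dropped. The degrees of the polynomials are large and depend on δ and on the length bound.**

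## I. INTRODUCTION

A collection of frequent patterns is often too large to compute or to show, since a frequent itemset with $k$ items has $2^k$ frequent subsets. The collection is determined by its *border* [1], which consists of the maximal frequent patterns and the minimal infrequent ones. One would like an *output-polynomial* algorithm, whose running time is polynomial in the sizes of the dataset and of the border.

At support threshold 1, computing the border is the problem of listing the minimal transversals of a hypergraph. Kobayashi, Kurita, and Wasa [2] recently proved that, under ETH, this problem has no output-polynomial algorithm.

In data exploration, however, the threshold is negotiable. The progressive miner ProSecCo of Servan-Schreiber, Riondato, and Zgraggen [3] mines a first block of transactions at a *lowered* threshold, and a slightly different threshold would give an approximation of nearly the same quality. Those authors point to the cost of this step as an obstacle to interactivity, and suggest taking it into account when setting the threshold. This raises a basic question: *can the border of one dataset be hard to compute at many thresholds?*

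*Contributions:* We show that, for itemsets and for sequences of bounded length, it cannot. Fix $\delta\in(0,1)$, and consider any dataset of $N$ transactions over a set $\mathcal I$ of items.

- For itemsets, at all but $\delta N$ of the thresholds $1,\dots,N$, BORDEAUX computes the exact border in time $(2|\mathcal I|)^{\mathrm{poly}(1/\delta)}(Nb)^{O(1)}$. Here $b$ is the size of the border *at the requested threshold*, and its exponent does not depend on $\delta$. For sequences with at most $\ell$ itemsets (of any size) per transaction, the time is $(2|\mathcal I|)^{\mathrm{poly}(\ell/\delta)}N^{O(1)}b^{O(\ell^4)}$ (Corollary 1).
- Let $g$ be any monotone submodular function on $n$ items with values in $\{0,\dots,N\}$, given by an oracle. For all but $\delta N$ thresholds $s$, BORDEAUX lists the minimal sets with $g\ge s$ in time polynomial in $n$, $\log N$, and their number (Theorem 2).
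- Exceptional thresholds are unavoidable, unconditionally for submodular functions and under ETH for itemsets. Under ETH, for sequences of unbounded length, half of the thresholds can be hard (Theorem 3).

## II. RELATED WORK

Mannila and Toivonen [1] introduced borders and related them to hypergraph transversals. The Dualize and Advance algorithm [4], combined with the duality test of Fredman and Khachiyan [5], computes the border of the frequent itemsets in quasi-polynomial time. The best bound we know for that test is $S^{O(\sqrt{\log S/\log\log S})}$ on instances of size $S$ [6]. Boros et al. [7] list the minimal infrequent itemsets in incremental quasi-polynomial time, and show that listing only the maximal frequent ones is NP-hard. Buzzega et al. [8] prove NP-hardness for maximal common subsequences. The minimal solutions of a monotone submodular inequality can be listed in quasi-polynomial time when the function is integer-valued and the threshold is quasi-polynomially bounded [9]. These results concern worst-case thresholds. We obtain polynomial time by giving up a $\delta$ fraction of the thresholds, without perturbing the data or approximating the output.

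Several of our tools are known. Branching on an item that occurs in many known solutions comes from [5], and growing the list of solutions from counterexamples is as in [4]. Our cells follow the decomposition of a submodular function into Lipschitz pieces by Gupta et al. [10]. Searching a connected graph of solutions is standard in enumeration, and is used with a relaxed weight constraint in [11]. Lemma 5 combines small-bias sets [12] with shifted-grid and stopping-time arguments from harmonic analysis. The new ingredients are the branching rule of Lemma 2 and the way it is combined across scales to give an exact answer.

## III. PRELIMINARIES

### A. Borders of frequent patterns

A *sequence* is a finite, possibly empty, list of non-empty subsets of $\mathcal I$. Its *length* is the number of these itemsets. We write $\langle A_1,\dots,A_p\rangle\sqsubseteq\langle B_1,\dots,B_q\rangle$ if there are indices $i_1<\dots<i_p$ with $A_j\subseteq B_{i_j}$ for all $j$.

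A *dataset* is a bag of $N$ *transactions*. In itemset mining, transactions and patterns are subsets of $\mathcal I$, ordered by inclusion. In sequence mining they are sequences, ordered by $\sqsubseteq$. For $\sigma\in\{1,\dots,N\}$, a pattern is *frequent* if at least $\sigma$ transactions contain it. We denote the maximal frequent patterns by $\mathsf{Bd}^+(\sigma)$, the minimal infrequent ones by $\mathsf{Bd}^-(\sigma)$, and their union by $\mathsf{Bd}(\sigma)$.

The size of the border can change abruptly. Let $\mathcal I=\{a_1,b_1,\dots,a_k,b_k\}$, and take as transactions $\mathcal I$ and the $k$ sets $\mathcal I\setminus\{a_i,b_i\}$. Then $|\mathsf{Bd}(1)|=1$, while $|\mathsf{Bd}^-(2)|=2^k$. An output-polynomial algorithm therefore cannot afford to mine all the thresholds near the requested one.

### B. Dominated set functions

Let $E$ be a set of $n\ge1$ items. We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$. Let $g:2^E\to\{0,\dots,N\}$ be non-decreasing. For any integer $t$, let $\mathsf{Min}(t)$ be the family of minimal sets with $g\ge t$, and $\mathsf{Max}(t)$ the family of maximal sets with $g<t$. With $O(n)$ evaluations of $g$ one can test membership in either family, shrink a set with $g\ge t$ to a member of $\mathsf{Min}(t)$, or grow a set with $g<t$ to a member of $\mathsf{Max}(t)$.

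For $W\subseteq T$, the *interval* $[W,T]$ is $\{X:W\subseteq X\subseteq T\}$. Its *endpoints* are $W$ and $T$, and its *width* is $g(T)-g(W)$.

A function $h$ on an interval is *submodular* if $h(X+e)-h(X)\ge h(Y+e)-h(Y)$ whenever $X\subseteq Y$ and $e\notin Y$. For $X\subseteq Y$, telescoping gives

$$\sum_{e\in Y\setminus X}\big(h(Y)-h(Y-e)\big)\ \le\ h(Y)-h(X)\ \le\sum_{e\in Y\setminus X}\big(h(X+e)-h(X)\big).\tag{1}$$

*Definition 1:* Let $d\ge1$ be an integer. The function $g$ is *$d$-dominated* if every interval $J$, say of width $w$, has a non-decreasing submodular function $h_J:J\to\{0,\dots,dw\}$ such that

$$g(Y)-g(X)\le h_J(Y)-h_J(X)\quad\text{for all }X\subseteq Y\text{ in }J.\tag{2}$$

A submodular $g$ is 1-dominated, with $h_{[W,T]}=g-g(W)$. We assume oracles for $g$ and for the $h_J$. A *step* is an oracle call or an arithmetic operation on integers of $O(\log(2dN))$ bits.

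### C. Small-bias sets

*Theorem 1 ([12]):* For every $p\ge1$ and $\beta\in(0,1)$, one can construct deterministically, in time $\mathrm{poly}(p/\beta)$, a multiset $\Omega\subseteq\{0,1\}^p$ that is *$\beta$-biased*: $|\mathbb E_{\omega\in\Omega}(-1)^{\langle\chi,\omega\rangle}|\le\beta$ for every non-zero $\chi\in\{0,1\}^p$.

We identify $\{0,1\}^p$ with $\{0,\dots,2^p-1\}$, and write $\oplus$ for bitwise exclusive or.

## IV. ALGORITHM

Given a $d$-dominated function $g$ and a threshold $s\in\{1,\dots,N\}$, BORDEAUX computes $\mathsf{Min}(s)$ and $\mathsf{Max}(s)$. We call their members *border sets*.

### A. Intuition and Motivation

The algorithm keeps a list of intervals that contains every border set not yet found, and makes the intervals progressively narrower. Call a threshold *light* if its border is not much larger than the one at $s$. Two well-separated light thresholds allow us to cut an interval into polynomially many narrower ones.

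There are about $\log N$ scales, so repeated cutting alone would produce too many intervals. After each cut, we therefore enlarge every piece until its endpoints lie on the borders of two light thresholds. There are few such intervals, so the list stays short.

At some scales there may be no suitable light thresholds. We jump over these scales by guessing a few items and searching locally. For most $s$, the number of scales to be skipped is small and does not grow with $N$.

### B. Algorithm description

Throughout, $B\ge n+1$ is an integer *budget* and $Q=28d$.

*Cells.* Let $\mathcal L$ be a list of intervals of width at most $w$, and let $y\ge0$ be an integer. For each $J=[W,T]\in\mathcal L$ and each $K\subseteq T\setminus W$ with $|K|\le dw/(y+1)$, define the *cell* $[W',T']$ by

$$W'=W\cup K,\qquad T'=\{e\in T:\ h_J(W'+e)-h_J(W')\le y\}.$$

The list $\mathtt{cells}(\mathcal L,w,y)$ of these cells has at most $|\mathcal L|(n+1)^{dw/(y+1)}$ members. The *slab* is $\mathcal S_y=\{X:s-y\le g(X)<s+y\}$. Note that $\mathcal S_0$ is empty.

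*Splitting.* Algorithm 1 partitions an interval $J$ with the help of a growing family $\mathcal G\subseteq\mathsf{Min}(u)$. For $[W,T]\subseteq J$, let $\mathcal G_T=\{Z\in\mathcal G:Z\subseteq T\}$. For $e\in T\setminus W$, let $q_e$ be the fraction of the members of $\mathcal G_T$ that contain $e$, and let

$$\mu_e=\Big\lfloor\frac{2n}{y}\big(h_J(W+e)-h_J(W)\big)\Big\rfloor,\qquad p_e=(2B)^{-\mu_e/n}.$$

The test $q_e\ge p_e^Q$ is carried out exactly, in the form $q_e^n(2B)^{Q\mu_e}\ge1$.

```
Algorithm 1: split(J, v, u), at scale y ≥ 1 with budget B
input: interval J of width at most 14y; integers v, u with v + y ≤ u
1 G ← ∅
2 P ← {J}
3 while some [W,T] ∈ P has g(W) < v − y and G_T ≠ ∅ do
4     find e ∈ T∖W with q_e ≥ p_e^Q; if there is none, fail
5     replace [W,T] in P by [W+e, T] and [W, T−e]
6 if every [W,T] ∈ P has g(W) ≥ v − y or g(T) < u then return P
7 pick [W,T] ∈ P with g(W) < v − y and g(T) ≥ u
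8 shrink T to a member of Min(u), and add that member to G
9 if |G| > B then fail, else go to line 2
```

*Definition 2:* A *guide at scale* $y\ge1$ is a tuple of integers $(t_1,\dots,t_5)$ with

$$t_1+y\le t_2,\quad t_2+y\le t_3\le s-y,\quad s+2y\le t_4,\quad t_4+y\le t_5\le t_1+12y.$$

It is *light* if $|\mathsf{Min}(t_i)|\le B$ for all $i$, and $|\mathsf{Max}(t_5)|\le B$.

*Zooming.* If $g(W)\ge t_1$ and $g(T)<t_5$, let $\mathtt{norm}[W,T]$ be the interval obtained by shrinking $W$ to a member of $\mathsf{Min}(t_1)$ and growing $T$ to a member of $\mathsf{Max}(t_5)$. It contains $[W,T]$ and has width at most $12y$. Algorithm 2 uses such intervals to cover the part of the slab that lies in the cells.

```
Algorithm 2: zoom(Cells, y, t, B)
(fails as soon as a call to split fails or the set L exceeds B² members)
1 L ← ∅
2 foreach [W′,T′] ∈ Cells do
3     X ← W′; while g(X) < s − y and X ≠ T′, add an item of T′∖X to X
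4     if X ∈ S_y then insert norm[X,X] in L
5 foreach [Z,A] ∈ L, including those inserted later, do
6     foreach cell [W′,T′] that meets [Z,A], and each e ∈ T′∖W′ do
7         J ← [(Z ∪ W′) − e, (A ∩ T′) + e]
8         foreach [W,T] ∈ split(J, t2, t3) with g(W) ≥ t1 do
9             foreach [U,V] ∈ split([W,T], t4, t5) with g(V) < t5 do
10                insert norm[U,V] in L
11 return L
```

*Trial guides.* Let $m$ be the least integer with $32^m>N$, and let $\Delta^*=\sum_{k=0}^{m-1}16\cdot32^k$. Given $\eta\in(0,1)$, let $\Omega_0=\{0\}$, and for $1\le k<m$ let $\Omega_k\subseteq\{0,1\}^{5k}$ be the set from Theorem 1 with $\beta=\eta/(32m)$.

A *trial guide* at scale $y=32^k$ is specified by $\Delta\in\{0,\Delta^*\}$ and $\omega_1,\dots,\omega_5\in\Omega_k$. Write $s+\Delta=ay+z$ with $0\le z<y$, and set

$$t_i=(a+c_i)y+(z\oplus\omega_i)-\Delta,\qquad(c_1,\dots,c_5)=(-6,-4,-2,3,5).$$

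Every such tuple satisfies Definition 2. There are $\mathrm{poly}(m/\eta)$ of them per scale.

```
Algorithm 3: BORDEAUX(g, s, δ)
1 for rounds j = 0, 1, 2, … do
2     B ← (n+1)^(2^j);  η ← δ/(800(j+1)²)
3     r ← 32⌈log₂(1/η)⌉;  R ← 12·32^(2r)
4     L ← {[∅,E]};  w ← N;  C ← ∅
5     for k = m−1, …, 0, with y = 32^k, do
6         if w ≤ Ry then
7             Cells ← cells(L, w, y)
8             if zoom(Cells, y, t, B) succeeds for some trial guide t then
9                 add the endpoints of all cells to C
10                L ← the output of that call;  w ← 12y
11    if w ≤ R then
12        add the endpoints of all members of cells(L, w, 0) to C
13        return C ∩ Min(s) and C ∩ Max(s)
```

### C. Correctness analysis

*Theorem 2:* Let $g:2^E\to\{0,\dots,N\}$ be non-decreasing and $d$-dominated, and let $\delta\in(0,1)$. For every $s\in\{1,\dots,N\}$, BORDEAUX returns $\mathsf{Min}(s)$ and $\mathsf{Max}(s)$. Moreover:

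1) For all but at most $\delta N$ values of $s$, the number of steps is at most
$$(n+1)^{\mathrm{poly}(d/\delta)}\cdot(\log_2 2N)^{O(1)}\cdot b^{O(d^2)},\tag{3}$$
where $b=|\mathsf{Min}(s)|+|\mathsf{Max}(s)|$.
2) If $g$ is submodular, running BORDEAUX on $\min(g,s)$ with $d=1$ returns the same two families. For all but at most $\delta N$ values of $s$, this run satisfies (3) with $b=1+|\mathsf{Min}(s)|$.

All implied constants are absolute. The proof rests on five lemmas.

*Lemma 1:* Every set in an interval of $\mathcal L$ lies in a member of $\mathtt{cells}(\mathcal L,w,y)$. Within a cell:

1) adding an item changes $g$ by at most $y$;
2) every border set is an endpoint of the cell or lies in $\mathcal S_y$;
3) any two sets of $\mathcal S_y$ are joined by a path of single-item changes that stays in the cell and in $\mathcal S_y$.

*Proof:* Let $X\in J=[W,T]$. Starting from $W$, add items of $X$ that increase $h_J$ by at least $y+1$, for as long as there are any. At most $dw/(y+1)$ items are added, and the resulting cell contains $X$. Property 1 follows from submodularity and (2).

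Let $X$ lie in the cell $[W',T']$. If $X\in\mathsf{Min}(s)$ and $e\in X\setminus W'$, then $g(X-e)<s$, so $s\le g(X)<s+y$. If $X\in\mathsf{Max}(s)$ and $e\in T'\setminus X$, then $g(X+e)\ge s$, so $s-y\le g(X)<s$. This gives Property 2.

For Property 3, let $X\ne X'$ be in the cell and in the slab. It suffices to move $X$ one item closer to $X'$. If one set contains the other, any such move stays in the slab by monotonicity. Otherwise, add an item of $X'\setminus X$ if $g(X)<s$, and delete an item of $X\setminus X'$ if $g(X)\ge s$. By Property 1 the new set is in the slab. ∎

The next lemma is the core of the analysis. It provides an item whose rarity among the known solutions is paid for by the progress it makes.

*Lemma 2:* If $|\mathsf{Min}(v)|\le B$, then line 4 of Algorithm 1 always finds an item.

*Proof:* Write $h=h_J$. Its values lie between $0$ and $14dy=Qy/2$. Let $X$ consist of $W$ together with each $e\in T\setminus W$, taken independently with probability $p_e$.

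Consider $Z\in\mathsf{Min}(v)$ with $Z\subseteq T$. Since $g(W)<v-y$, (1) and (2) give
$$\sum_{e\in Z\setminus W}\big(h(W+e)-h(W)\big)\ge g(W\cup Z)-g(W)\ge y.$$
Rounding loses less than 1 per item, so $\sum_{e\in Z\setminus W}\mu_e\ge n$, and $\Pr(Z\subseteq X)\le1/(2B)$. By the union bound, $\Pr(g(X)<v)\ge1/2$.

For $e\in T\setminus W$, let $\lambda_e=\mathbb E[h(X+e)-h(X-e)]\ge0$. The quantity in brackets is independent of the event $e\in X$. Every $Z\in\mathcal G_T$ has $g(Z)\ge v+y$. Hence (2) and the right inequality in (1) give
$$\sum_{e\in Z\setminus W}(1-p_e)\lambda_e=\mathbb E\sum_{e\in Z\setminus X}\big(h(X+e)-h(X)\big)\ge\mathbb E[g(X\cup Z)-g(X)]\ge\frac y2.$$
Averaging over $Z\in\mathcal G_T$,
$$\sum_{e\in T\setminus W}q_e(1-p_e)\lambda_e\ge\frac y2.\tag{4}$$
The left inequality in (1) gives
$$\sum_{e\in T\setminus W}p_e\lambda_e=\mathbb E\sum_{e\in X\setminus W}\big(h(X)-h(X-e)\big)\le\frac{Qy}2.$$
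For $p\in[0,1]$ we have $Qp^{Q-1}(1-p)\le(1+p+\dots+p^{Q-1})(1-p)\le1$. Therefore
$$\sum_{e\in T\setminus W}p_e^Q(1-p_e)\lambda_e\le\frac y2.\tag{5}$$
The weights $(1-p_e)\lambda_e$ are non-negative, and by (4) they are not all zero. Comparing (4) with (5), some $e$ has $q_e\ge p_e^Q$. ∎

*Lemma 3:* Algorithm 1 stops within $B^{O(d^2)}$ steps. Unless it fails, it returns a partition of $J$ into intervals $[W,T]$, each with $g(W)\ge v-y$ or $g(T)<u$. It does not fail if $|\mathsf{Min}(v)|\le B$ and $|\mathsf{Min}(u)|\le B$.

*Proof:* One execution of lines 2–5 builds a binary tree. Give the root weight 1. When a node is split on $e$, give a fraction $q_e$ of its weight to the child that includes $e$, and the rest to the child that excludes it.

Consider the path to any internal node $[W,T]$. An exclusion multiplies $|\mathcal G_T|$ by exactly $1-q_e$, and an inclusion leaves $\mathcal G_T$ unchanged. Since $\mathcal G_T$ is still non-empty, the exclusion factors have product at least $1/B$. The inclusions increase $h_J$ by at most $Qy/2$ in total, so their values $\mu_e$ sum to at most $nQ$. The inclusion factors thus have product at least $\prod p_e^Q\ge(2B)^{-Q^2}$.

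The weights at each depth sum to at most 1, and internal nodes have depth less than $n$. So there are at most $nB(2B)^{Q^2}$ internal nodes. Each is processed in $\mathrm{poly}(B,d)$ steps.

The interval picked on line 7 has $\mathcal G_T=\emptyset$, so line 8 adds a new member of $\mathsf{Min}(u)$. At most $B+1$ trees are built, and line 9 fails only if $|\mathsf{Min}(u)|>B$. Lemma 2 handles line 4, and line 6 checks the stated property of the output. ∎

*Lemma 4:* Let $\mathcal K=\mathtt{cells}(\mathcal L,w,y)$ with $y\ge1$, and take any guide at scale $y$. Algorithm 2 stops within $(1+|\mathcal K|)B^{O(d^2)}$ steps. Unless it fails, it returns at most $B^2$ intervals of width at most $12y$, which together contain every set of $\mathcal S_y$ that lies in a cell. It does not fail if the guide is light.

*Proof:* If a cell meets $[Z,A]$, then $Z\cup W'$ and $A\cap T'$ lie in both intervals. By Property 1 of Lemma 1, the interval $J$ on line 7 has width at most $14y$. All calls to `split` are therefore valid, and Lemma 3 gives the time bound. With a light guide no call fails, and there are at most $|\mathsf{Min}(t_1)|\cdot|\mathsf{Max}(t_5)|\le B^2$ normalized intervals.

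Suppose the algorithm does not fail, and fix a cell that meets the slab. Then $g(W')<s+y$ and $g(T')\ge s-y$. The set found on line 3 has $g\ge s-y$, and it either equals $W'$ or has $g<s$. So it is in the slab and is covered.

By Property 3 of Lemma 1, it remains to show that being covered passes from $X$ to $X'$ when both lie in the cell and in the slab, and they differ in one item $e$. Let $[Z,A]$ cover $X$. The corresponding $J$ on line 7 contains $X'$.

The piece $[W,T]$ of the first split that contains $X'$ has $g(T)\ge s-y\ge t_3$. Hence $g(W)\ge t_2-y\ge t_1$. The piece $[U,V]$ of the second split that contains $X'$ has $g(U)<s+y\le t_4-y$. Hence $g(V)<t_5$. Line 10 thus inserts an interval containing $X'$. ∎

The last lemma concerns an arbitrary set of integers. It needs no regularity in how the size of the border varies with the threshold.

*Lemma 5:* Let $\Lambda\subseteq\mathbb Z$, $\eta\in(0,1)$, and $r=32\lceil\log_2(1/\eta)\rceil$. Call $k\in\{0,\dots,m-1\}$ *good for* $s$ if some trial guide at scale $32^k$ has all its entries in $\Lambda$. For all but at most $384\eta N$ values $s\in\Lambda\cap\{1,\dots,N\}$, at most $2r-2$ indices are not good.

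*Proof:* Fix $\Delta\in\{0,\Delta^*\}$ and put $\Lambda'=\Lambda+\Delta$. For $0\le k\le m$, a *block of level* $k$ is a set of integers $[a32^k,(a+1)32^k)$. A block of positive level has 32 *children*. A block is *sparse* if the fraction of its points in $\Lambda'$ is less than $\eta$.

Let $x$ be a uniform integer in $[0,2\cdot32^m)$. This range contains every $s+\Delta$ and has at most $64N$ points. We bound the probabilities of three events.

*(a) $x\in\Lambda'$ and $x$ lies in a sparse block.* The maximal sparse blocks are disjoint, so the probability is at most $\eta$.

*(b) No block containing $x$ is sparse, but at least $r$ of them have a sparse child.* Reveal the blocks containing $x$ from the top down. Whenever the current block has a sparse child, $x$ enters a sparse child with conditional probability at least $1/32$. The probability is thus at most $(31/32)^r\le\eta$.

*(c) For some $k<m$, the block of level $k+1$ containing $x$ has a non-sparse child $H$ such that $\Lambda'$ contains none of the points $\min H+(z\oplus\omega)$, $\omega\in\Omega_k$, where $z=x\bmod32^k$.* Condition on that block and fix $H$. Then $z$ is uniform. Let $f$ be the indicator of $\Lambda'\cap H$, viewed as a function on $\{0,1\}^{5k}$, with mean $\rho\ge\eta$. The function $F(z)=\mathbb E_\omega f(z\oplus\omega)$ has mean $\rho$. Its non-constant Fourier coefficients are those of $f$ multiplied by factors of absolute value at most $\beta$. By Parseval's identity $\mathrm{Var}(F)\le\beta^2\rho$, so Chebyshev's inequality gives $\Pr(F=0)\le\beta^2/\eta$. Summing over $k$ and $H$, the probability is at most $32m\beta^2/\eta\le\eta$.

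Discard $s$ if, for either $\Delta$, one of these events holds at $x=s+\Delta$. At most $2\cdot3\eta\cdot64N$ values are discarded. Take a remaining $s\in\Lambda$. By (a) and (b), for all but at most $2r-2$ indices $k$, the block of level $k+1$ containing $s+\Delta$ has no sparse child, for both values of $\Delta$.

Fix such a $k$. In base 32, digit $k$ of $s+\Delta^*$ equals digit $k$ of $s$ plus 16 or 17, modulo 32. One of these two digits lies in $\{6,\dots,25\}$. For the corresponding $\Delta$, the five blocks of level $k$ with indices $a+c_i$ are children of the block of level $k+1$ containing $s+\Delta$. Since (c) does not hold, each $\omega_i$ can be chosen so that $t_i\in\Lambda$. ∎

*Proof of Theorem 2:* We start with correctness. Every round maintains the following invariant: the intervals of $\mathcal L$ have width at most $w$, and each border set belongs to $\mathcal C$ or to one of them. It holds initially, and Lemmas 1 and 4 show that lines 9–10 preserve it. Since $\mathcal S_0$ is empty, line 12 puts all remaining border sets in $\mathcal C$. Any returned answer is therefore exact.

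Next, we claim that a round returns if all but at most $2r-2$ indices $k$ have a light trial guide. Initially $w\le12\cdot32^m$. Suppose $w\le12\cdot32^{k'}$ just after index $k'$, with $k'=m$ at the start. Later updates preserve this bound. The next index $k$ with a light trial guide satisfies $k\ge k'-2r+1$, so the test on line 6 passes. By Lemma 4 some call to `zoom` succeeds, and $w$ becomes $12\cdot32^k$. The last such index is at most $2r-2$, and if there is none then $m\le2r-2$. Thus $w\le R$ on line 11, which proves the claim. Once $B\ge2^n$ every guide is light, so the algorithm always terminates.

We now bound the cost of round $j$, whose parameters we denote by $B_j$, $\eta_j$, and $R_j$. Each list of cells has at most $B_j^2(n+1)^{dR_j}$ members. By Lemma 4 the round takes at most
$$(m/\eta_j)^{O(1)}(n+1)^{dR_j}B_j^{O(d^2)}$$
steps. For an absolute constant $C$,
$$R_j\le C\big((j+1)/\delta\big)^C\le C(j+1)^{2C}+C\delta^{-2C}\le2^j+\mathrm{poly}(1/\delta).$$
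As $(n+1)^{2^j}=B_j$, rounds $0,\dots,j$ together take at most
$$(n+1)^{d\cdot\mathrm{poly}(1/\delta)}\,m^{O(1)}\,B_j^{O(d^2)}\tag{6}$$
steps.

For part 1, apply Lemma 5 for each $j$, with $\eta_j$ and
$$\Lambda_j=\{t\in\mathbb Z:|\mathsf{Min}(t)|+|\mathsf{Max}(t)|\le B_j\}.$$
The total number of exceptional thresholds is at most $\sum_j384\eta_jN<\delta N$. For any other $s$, let $j$ be the least index with $b\le B_j$. Then $s\in\Lambda_j$, and a guide with entries in $\Lambda_j$ is light in round $j$. By the claim, the algorithm returns by that round. Since $B_j\le\max(n+1,b^2)$, (6) implies (3).

For part 2, use instead $\Lambda_j=\{t:|\mathsf{Min}(t)|\le B_j\}$, defined from $g$ and hence independent of $s$. The truncation $\min(g,s)$ is non-decreasing and submodular. At every $t\le s$ it has the same families $\mathsf{Min}(t)$ and $\mathsf{Max}(t)$ as $g$. At every $t>s$ it has $\mathsf{Min}(t)=\emptyset$ and $\mathsf{Max}(t)=\{E\}$. Since $t_3<s<t_4$, a guide with entries in $\Lambda_j$ is light for the truncation. The argument for part 1 now applies. ∎

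### D. Mining itemsets and sequences

*Corollary 1:* Let $\delta\in(0,1)$. For every dataset of $N$ transactions, BORDEAUX computes $\mathsf{Bd}(\sigma)$ at every $\sigma$. For all but at most $\delta N$ values of $\sigma$, it takes time at most

1) $(2|\mathcal I|)^{\mathrm{poly}(1/\delta)}N^{O(1)}(1+|\mathsf{Bd}^-(\sigma)|)^{O(1)}$ for itemsets;
2) $(2|\mathcal I|)^{\mathrm{poly}(\ell/\delta)}N^{O(1)}|\mathsf{Bd}(\sigma)|^{O(\ell^4)}$ for sequences, if all transactions have length at most $\ell$, where $\ell\ge1$.

*Proof:* Put $s=N-\sigma+1$. For itemsets, let $g(X)$ count the transactions that do not contain $X$. This is a coverage function, hence submodular, and part 2 of Theorem 2 applies.

For sequences, let $E=\{1,\dots,\ell+1\}\times\mathcal I$. For $X\subseteq E$, let $X_j=\{a:(j,a)\in X\}$, and let $\mathsf{seq}(X)$ list the non-empty $X_j$ in order. Let $g(X)$ count the transactions that do not contain $\mathsf{seq}(X)$.

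We show that $g$ is $(\ell+1)^2$-dominated. For a transaction $\tau=\langle S_1,\dots,S_p\rangle$, put $S_0=\emptyset$ and
$$M_\tau(X)=\{(j,i):1\le j\le\ell+1,\ 0\le i\le p,\ X_j\not\subseteq S_i\}.$$
Since $M_\tau(X\cup Y)=M_\tau(X)\cup M_\tau(Y)$, the function $|M_\tau|$ is non-decreasing and submodular. It is at most $(\ell+1)^2$. The set $M_\tau(X)$ records which $X_j$ are non-empty and where each fits, so it determines whether $\mathsf{seq}(X)\sqsubseteq\tau$.

For $J=[W,T]$, let $h_J$ be the sum of $|M_\tau|$ over the transactions that contain $\mathsf{seq}(W)$ but not $\mathsf{seq}(T)$. Their number is the width of $J$. For $X\subseteq Y$ in $J$, each transaction counted by $g(Y)-g(X)$ is one of them and has $M_\tau(X)\subsetneq M_\tau(Y)$. This proves (2).

It remains to relate the borders. Each $\mathsf{seq}(X-e)$ with $e\in X$ is a proper subsequence of $\mathsf{seq}(X)$, and every proper subsequence is contained in one of these. So $X\in\mathsf{Min}(s)$ if and only if $\mathsf{seq}(X)\in\mathsf{Bd}^-(\sigma)$. A member of $\mathsf{Bd}^-(\sigma)$ has length at most $\ell+1$, and so has between 1 and $2^{\ell+1}$ preimages.

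If $X\in\mathsf{Max}(s)$, embed $\mathsf{seq}(X)$ in some $\mathbf a\in\mathsf{Bd}^+(\sigma)$. By maximality, each non-empty $X_j$ equals the itemset of $\mathbf a$ to which it is mapped. Thus each $\mathbf a$ accounts for at most $2^{2\ell+1}$ sets $X$. Conversely, growing a preimage of $\mathbf a$ gives a member of $\mathsf{Max}(s)$ whose image is still $\mathbf a$. So $\mathsf{Bd}^+(\sigma)$ consists of the maximal images of members of $\mathsf{Max}(s)$.

Hence $b\le2^{2\ell+1}|\mathsf{Bd}(\sigma)|$. The oracles run in polynomial time, and part 1 of Theorem 2 applies. ∎

### E. Mining at a lowered threshold

An approximate miner such as ProSecCo can avoid the exceptional thresholds by drawing its lowered threshold at random. Let $\mathsf{FS}(\mathcal D,\theta)$ be the set of sequences contained in at least a $\theta$ fraction of the dataset $\mathcal D$.

*Corollary 2:* Let $0<\varepsilon<\theta\le1$ and $\gamma\in(0,1)$. Let $\mathcal W$ be a bag of transactions of length at most $\ell$, in which the frequency of every sequence is within $\varepsilon/3$ of its frequency in $\mathcal D$. Draw $\xi$ uniformly from $[\theta-2\varepsilon/3,\theta-\varepsilon/3]$. Then
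$$\mathsf{FS}(\mathcal D,\theta)\subseteq\mathsf{FS}(\mathcal W,\xi)\subseteq\mathsf{FS}(\mathcal D,\theta-\varepsilon).$$
With probability at least $1-\gamma$, the border of $\mathsf{FS}(\mathcal W,\xi)$ is computed within the bound of Corollary 1 for $\delta=\gamma\varepsilon/3$.

*Proof:* The inclusions follow from the assumption on $\mathcal W$. Each value of $\sigma=\lceil\xi|\mathcal W|\rceil$ has probability at most $3/(\varepsilon|\mathcal W|)$, and at most $\delta|\mathcal W|$ values are exceptional. ∎

### F. Discussion

The exponents in Theorem 2 are far too large for direct use, and we report no experiments. The exceptional set is measured against the whole range $1,\dots,N$, so a guarantee for frequencies near a small $\theta$ requires $\delta\ll\theta$. The running time is always charged to the minimal infrequent patterns as well. We claim no bound in terms of the maximal frequent patterns alone.

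## V. LOWER BOUNDS

We use the result of [2]: under ETH, the minimal transversals of a hypergraph cannot be listed in time polynomial in the combined size of the input and the output.

*Theorem 3:*

1) For every even $n\ge2$ there are a non-decreasing submodular $g:2^E\to\{0,\dots,2^n\}$ and a threshold $s$ with $|\mathsf{Min}(s)|=n/2$, on which every correct deterministic algorithm makes at least $2^{n/2}$ oracle calls.
2) Under ETH, no algorithm computes the border of the frequent itemsets in output-polynomial time at every threshold.
3) Under ETH, for $\delta<1/2$ and sequences of unbounded length, no algorithm computes the border in output-polynomial time at all but $\delta N$ thresholds of every dataset.

*Proof:* For any non-decreasing $f:2^E\to\{0,1\}$, let $D(X)=(1-f(X))2^{n-|X|}$. Then $D$ is non-negative and non-increasing, and $D(X)\ge D(X+e)+D(X+e')$ for distinct $e,e'\notin X$. So $g=2^n-D$ is non-decreasing and submodular, and $g(X)\ge2^n$ exactly when $f(X)=1$.

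We apply the standard adversary argument for monotone functions, with $s=2^n$. Split $E$ into $n/2$ pairs, and let $f(X)=1$ when $X$ contains a pair. Let $Y$ be any of the $2^{n/2}$ sets with one item from each pair. Changing $f(Y)$ to 1 preserves monotonicity, changes $g$ only at $Y$, and puts $Y$ in $\mathsf{Min}(s)$. Every such $Y$ must therefore be queried, which proves part 1.

Now take a hypergraph with non-empty edges $F_1,\dots,F_p$ on a vertex set $V$ that includes an isolated vertex. With transactions $V\setminus F_i$ and $\sigma=1$, the minimal infrequent itemsets are the minimal transversals, and there are at most $p$ maximal frequent itemsets. This proves part 2.

For part 3, take any fixed even $N$, with $N/2$ copies of $\langle V\rangle$ and $N/2$ copies of $\langle V\setminus F_1,\dots,V\setminus F_p\rangle$. At every $\sigma>N/2$, the non-empty frequent sequences are the $\langle X\rangle$ for which $X$ misses some edge. So $|\mathsf{Bd}^+(\sigma)|\le p$. The family $\mathsf{Bd}^-(\sigma)$ consists of the $\langle Z\rangle$ for the minimal transversals $Z$, together with at most $|V|^2$ sequences $\langle\{a\},\{a'\}\rangle$. An output-polynomial run at any one of these $N/2$ thresholds would contradict [2]. ∎

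## VI. CONCLUSIONS

For itemsets and for sequences of bounded length, BORDEAUX computes the exact border in output-polynomial time at all but any fixed positive fraction of the thresholds of every dataset. The same holds for integer-valued monotone submodular functions. The freedom to move the threshold, which approximate miners already have, thus avoids a worst-case barrier to mining borders.

Two questions remain open. One is whether the factor $(n+1)^{\mathrm{poly}(1/\delta)}$ can be replaced by $f(\delta)\,n^{O(1)}$. Under ETH, $f$ cannot be a polynomial, by part 2 of Theorem 3 with $\delta<1/N$. The other is whether the branching rule of Lemma 2 is useful in practice.
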